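# SHARP CONSISTENCY CONDITIONS, WHITE NOISE EQUIVALENCE AND EXACT MINIMAX RISK FOR A CYCLIC POISSON PROCESS WITH LINEAR TREND

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Poisson intensity that is the sum of a periodic function with known period and a linear trend with unknown positive slope. For the kernel-type estimator of Mangku, Siswadi and Budiarti at a Lebesgue point, we characterize the decreasing bandwidths that give weak consistency and, for kernels of bounded variation, strong consistency. We then let the slope range over a compact interval in $(0,\infty)$, and the nonnegative periodic part over a ball with concave modulus of continuity $\omega$. Observing the process on $[0,n]$ is shown to be asymptotically equivalent to an explicit Gaussian white noise experiment if and only if $\int_{1/n}^{1/\ln n}\omega(h)^2h^{-1}dh\to0$. Over Hölder balls of any order in $(0,1]$, the kernel-type estimator, tuned to the parameter set, attains the exact asymptotic minimax risk in the supremum norm.

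*2020 Mathematics Subject Classification:* 60G55, 62B15, 62G05, 62G20.

*Key words and phrases:* cyclic Poisson process, linear trend, strong consistency, Le Cam deficiency, minimax risk.

## 1. Introduction

Consider a Poisson process $N$ on $[0,\infty)$ whose intensity $\lambda\ge0$ is locally integrable and has the form
$$\lambda(s)=\lambda_c(s)+as,\qquad \lambda_c(s+\tau)=\lambda_c(s).\tag{1}$$
The period $\tau>0$ is known, while the function $\lambda_c$ and the slope $a>0$ are not. The data are one realization of $N$ on $[0,n]$, and $n\to\infty$. By periodicity, only the values $\lambda_c(s)$ with $s\in[0,\tau)$ need to be estimated. Recall that $s$ is a Lebesgue point of $\lambda_c$ if $h^{-1}\int_{-h}^h|\lambda_c(s+x)-\lambda_c(s)|dx\to0$ as $h\downarrow0$.

Mangku, Siswadi and Budiarti [11, Theorem 1] proved that a kernel-type estimator with bandwidth $h_n\downarrow0$ converges at Lebesgue points, in probability and in mean square, when $h_n\ln n\to\infty$. Their estimator generalizes one of Helmers and Mangku [7]. Expansions of the bias and variance for smooth $\lambda_c$ are given in [7] and [12], and the case $a=0$ is treated in [8]. These results concern particular estimators. We know of no earlier minimax lower bound or asymptotic equivalence theorem for model (1).

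We strengthen the theorem of [11] in three steps. We first find the exact bandwidth conditions for weak and strong consistency. Our main result then determines the moduli of continuity for which the whole estimation problem is asymptotically a Gaussian one. Finally, we use it to show that on Hölder balls of order at most one, no estimator has asymptotically smaller maximal risk in the supremum norm than the suitably tuned estimator of [11].

The closest results to the second step concern densities and Poisson intensities without trend. For functions bounded away from zero, equivalence to white noise holds for Hölder order above $1/2$ (Nussbaum [13]; Brown, Carter, Low and Zhang [2]) and fails at $1/2$ (Brown and Zhang [3]). Ray and Schmidt-Hieber [14] found the rates of both deficiencies, which under their assumptions have the same order. Model (1) behaves differently: logarithmic smoothness is enough, and the two deficiencies have different thresholds.

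## 2. Construction of the Gaussian experiment and results

Let $K$ be a bounded probability density vanishing outside $[-1,1]$, and let $h_n>0$ be nonincreasing with limit $0$. Put $L=\ln(n/\tau)$. The estimators of [11] are $\hat a_n=2N([0,n])/n^2$ and
$$\hat\lambda_{c,n,K}(s)=\frac1L\sum_{k\ge1}\frac1{kh_n}\int_0^nK\Big(\frac{x-s-k\tau}{h_n}\Big)N(dx)-\hat a_n\Big(s+\frac nL\Big).\tag{2}$$

To compare all estimators we need a parameter set. Fix $M>0$ and $0<a_0\le a_1<\infty$. Let $\omega\not\equiv0$ be continuous, concave and nondecreasing on $[0,\infty)$, with $\omega(0)=0$. Write $\|f\|_2^2=\tau^{-1}\int_0^\tau f^2$, and $\|f\|_\infty$ for the supremum norm. For $p\in\{2,\infty\}$, let $\mathcal F_p$ consist of the $\tau$-periodic functions $f\ge0$ with
$$\|f\|_p\le M,\qquad\|f(\cdot+h\tau)-f\|_p\le\omega(h)\quad\text{for all }h>0.$$
We take
$$(a,\lambda_c)\in\Theta=[a_0,a_1]\times\mathcal F,\qquad\text{where }\mathcal F_\infty\subset\mathcal F\subset\mathcal F_2.\tag{3}$$
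Thus $\lambda_c$ is not required to be continuous, bounded, or bounded away from zero.

Let $\mathcal P_n$ be the experiment of observing $N$ on $[0,n]$. Let $\mathcal G_n$ be the experiment of observing
$$Z=\sqrt a+\frac{\zeta}{\sqrt2\,n},\qquad dY(s)=\frac{\lambda_c(s)}{\sqrt a}\,ds+\sqrt{\frac\tau L}\,dW(s),\quad0\le s\le\tau,\tag{4}$$
where $\zeta$ is standard normal and $W$ is an independent Brownian motion.

The deficiency $\delta(\mathcal E,\mathcal E')$ is the infimum, over Markov kernels applied to the data of $\mathcal E$, of the supremum over $\Theta$ of the total variation distance to the law of the data of $\mathcal E'$. The larger of the two deficiencies is denoted by $\Delta$. If $\Delta(\mathcal P_n,\mathcal G_n)\to0$, the experiments are *asymptotically equivalent*. For uniformly bounded losses, every procedure in either experiment then has a counterpart in the other with the same risk up to $o(1)$, uniformly on $\Theta$.

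The idea behind (4) is the expansion $2\sqrt{\lambda(t)}\approx2\sqrt{at}+\lambda_c(t)/\sqrt{at}$. The $k$th period carries information of order $1/k$ about $\lambda_c$, so the first $L^6$ periods carry a negligible share of the total. In later periods, counts are large even on very fine cells. We convert these counts into normal variables by the following result.

**Lemma 1** ([2, Theorem 4]). *Let $X$ be Poisson with mean $\mu>0$, and let $U$ be independent of $X$ and uniform on $[-\frac12,\frac12)$. The squared Hellinger distance between the law of $2\,\mathrm{sgn}(X+U)\sqrt{|X+U|}$ and the normal law with mean $2\sqrt\mu$ and variance $1$ is at most $C/\mu$, where $C$ is an absolute constant.*

We can now state our results.

**Theorem 1.** *Let $\lambda$ satisfy (1), let $K$ and $h_n$ be as above, and let $s\in[0,\tau)$ be a Lebesgue point of $\lambda_c$.*

*(i) $\hat\lambda_{c,n,K}(s)\to\lambda_c(s)$ in probability if and only if $h_n\ln n\to\infty$. The same condition characterizes convergence in mean square.*

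*(ii) If $K$ has bounded variation, then $\hat\lambda_{c,n,K}(s)\to\lambda_c(s)$ almost surely if and only if*
$$\sum_{n\ge2}\frac{n^{-\varepsilon h_n}}{n\ln n}<\infty\quad\text{for every }\varepsilon>0.\tag{5}$$

The sufficiency in (i) is the theorem of [11]. Condition (5) holds if $h_n\ln n/\ln\ln\ln n\to\infty$, and fails if this ratio is bounded. For a classical counterpart in density estimation see Deheuvels [5]. Since $\hat a_n\to a$ almost surely and in mean square, Theorem 1 also holds for the estimator $\hat\lambda_{c,n,K}(s)+\hat a_ns$ of $\lambda(s)$.

**Theorem 2.** *Let $\Theta$ be as in (3).*

*(i) $\delta(\mathcal P_n,\mathcal G_n)\to0$ if and only if*
$$\omega(h)^2\ln(1/h)\to0\quad\text{as }h\downarrow0.\tag{6}$$

*(ii) $\delta(\mathcal G_n,\mathcal P_n)\to0$ if and only if*
$$I(y):=\int_{e^{-y}}^{1/y}\frac{\omega(h)^2}{h}\,dh\to0\quad\text{as }y\to\infty.\tag{7}$$

*Condition (7) implies (6), so it is necessary and sufficient for asymptotic equivalence.*

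Evaluating the two conditions gives the following.

**Corollary 1.** *Let $\Theta$ be as in (3). If $\omega(h)=O(h^\beta)$ for some $\beta>0$, then $\Delta(\mathcal P_n,\mathcal G_n)\to0$. If $\omega(h)^2=(\ln\frac1h)^{-1}(\ln\ln\frac1h)^{-\alpha}$ for small $h$, then both deficiencies tend to zero for $\alpha>1$, only $\delta(\mathcal P_n,\mathcal G_n)$ does for $0<\alpha\le1$, and neither does for $\alpha\le0$.*

**Theorem 3.** *Let $0<\beta\le1$ and $Q>0$. Let $\Theta$ consist of the pairs with $a\in[a_0,a_1]$, $0\le\lambda_c\le M$ and $|\lambda_c(x)-\lambda_c(x')|\le Q|x-x'|^\beta$ for all $x,x'$. Put*
$$K(u)=\frac{\beta+1}{2\beta}(1-|u|^\beta)_+,\qquad h_n=\Big(\frac{(\beta+1)a_1\tau\ln\ln n}{2\beta^2Q^2\ln n}\Big)^{1/(2\beta+1)},\qquad r_n=Qh_n^\beta.$$
*Then, with the infimum taken over all estimators based on $N$ restricted to $[0,n]$,*
$$\sup_\Theta\mathbf E\sup_{0\le s<\tau}|\hat\lambda_{c,n,K}(s)-\lambda_c(s)|\ \sim\ \inf_{\hat f}\sup_\Theta\mathbf E\sup_{0\le s<\tau}|\hat f(s)-\lambda_c(s)|\ \sim\ r_n.$$

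The kernel, the form of the constant and the test functions used for Theorem 3 come from the Gaussian theory of Korostelev [9] and Donoho [6].

In the proofs we rescale time so that $\tau=1$. This replaces $\lambda_c,a,n,h_n$ by $\tau\lambda_c(\tau\,\cdot),a\tau^2,n/\tau,h_n/\tau$, and preserves the form of (2) and (4). From now on $L=\ln n$, and $n$ runs through an arithmetic progression. We write $f=\lambda_c$ and $\tilde N(dx)=N(dx)-\lambda(x)dx$, and we take $n$ large. The positive constants $c,C$ may change from line to line. Note that $\lambda(x)\ge a\lfloor x\rfloor$, because $\lambda\ge0$ on $[0,1)$.

## 3. Proof of Theorem 1

Write $h=h_n<1/4$, $v=hL$ and $\kappa=\int K^2$, and define
$$\varphi_{n,s}(x)=\frac{\mathbf 1(x\le n)}{v}\sum_{k\ge1}\frac1kK\Big(\frac{x-s-k}h\Big),\qquad X_n(s)=\int\varphi_{n,s}\,d\tilde N.$$
The theorem rests on three lemmas.

**Lemma 2** (Decomposition). *Let $s\in[0,1]$ and $h^{-1}\int_{-h}^h|f(s+x)|dx\le B$. Then*
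$$\hat\lambda_{c,n,K}(s)=\int K(u)f(s+hu)du+ah\int uK(u)du+X_n(s)+R_n(s),$$
*where*
$$|R_n(s)|\le\frac CL\Big(1+\frac{|\tilde N([0,n])|}n\Big),\qquad\operatorname{Var}X_n(s)=\frac{a\kappa+O(1/L)}v.$$
*The constants depend only on $K$, $B$ and upper bounds for $a$ and $\int_0^1|f|$.*

**Lemma 3** (Convergence in probability). *If $X_n(s)\to0$ in probability, then $v\to\infty$.*

**Lemma 4** (Almost sure convergence). *If $s$ is a Lebesgue point and $K$ has bounded variation, then $X_n(s)\to0$ almost surely if and only if (5) holds.*

At a Lebesgue point, the sum of the first two terms in Lemma 2 tends to $f(s)$. We have $\operatorname{Var}N([0,n])=O(n^2)$, and the law of the iterated logarithm gives $\tilde N([0,n])=O(n\sqrt{\ln\ln n})$ almost surely. Hence $R_n(s)\to0$ in mean square and almost surely, and Theorem 1 follows from the lemmas.

### Proof of Lemma 2

Uniformly in $|u|\le1$, the sum $\sum_{k\ge1}k^{-p}\mathbf 1(s+hu+k\le n)$ equals $n+O(1)$, $L+O(1)$ and $O(1)$ for $p=0,1,2$ respectively. With $G(u)=f(s+hu)+a(s+hu)$, we have $\lambda(s+hu+k)=G(u)+ak$. The terms of $\varphi_{n,s}$ have disjoint supports, so
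$$\int\varphi_{n,s}\lambda=\frac1L\int K(u)\big[G(u)(L+O(1))+a(n+O(1))\big]du,$$
$$\operatorname{Var}X_n(s)=\int\varphi_{n,s}^2\lambda=\frac1{vL}\int K(u)^2\big[G(u)\,O(1)+a(L+O(1))\big]du.$$
The second identity gives the variance. The first gives $R_n(s)=O(1/L)-(\hat a_n-a)(s+n/L)$. It remains to note that $\hat a_n-a=2\tilde N([0,n])/n^2+O(1/n)$. ∎

### Proof of Lemma 3

Put $\varphi=\varphi_{n,s}$. By assumption,
$$|\mathbf Ee^{itX_n(s)}|=\exp\Big(-\int(1-\cos t\varphi)\lambda\Big)\to1$$
uniformly in $t\in[0,1]$. Integrating the exponent over $t$ yields $\int\min(1,\varphi^2)\lambda\to0$. Thus, with probability tending to one, $N$ has no point in $\{\varphi>1\}$. Also $\int_{\varphi\le1}\varphi\,d\tilde N\to0$ in mean square. It follows that $X_n(s)=-\int_{\varphi>1}\varphi\lambda+o_P(1)$, and therefore $\int\min(\varphi,\varphi^2)\lambda\to0$.

On the other hand, $\{K\ge1/4\}$ has positive measure, so
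$$\int\min(\varphi,\varphi^2)\lambda\ge c\sum_{2\le k\le n-2}kh\min\Big(\frac1{kv},\frac1{k^2v^2}\Big)\ge c\min(1,1/v).$$
Hence $v\to\infty$. ∎

### Proof of Lemma 4

Let $n_j$ be the first value of $n$ with $\ln n\ge2^j$, and put $w_j=2^jh_{n_j}$. For large $j$ and $n_j\le n<n_{j+1}$, we have $w_{j+1}/2\le h_n\ln n\le3w_j$. The sum of $1/(n\ln n)$ over this range tends to a positive constant. So (5) is equivalent to
$$\sum_je^{-\varepsilon w_j}<\infty\quad\text{for every }\varepsilon>0.\tag{8}$$

*Sufficiency.* For $0\le t\le1/2$, put
$$U^\pm(y,t)=\sum_{k\ge1}k^{-1}\tilde N\big(\{x\le y:\ 0<\pm(x-s-k)\le t\}\big).$$
Off a countable set, $K(\pm u)=\nu_\pm([u,1])$ for $0<u\le1$, where $\nu_\pm$ are finite signed measures. Therefore, almost surely,
$$|X_n(s)|\le\frac Cv\max_\pm\sup_{t\le h_n}|U^\pm(n,t)|.\tag{9}$$

Each $U=U^\pm$ is a martingale in either variable, and $y\mapsto\sup_{t'\le t}e^{\theta U(y,t')}$ is a submartingale. As in Cairoli's inequality, we apply Doob's maximal inequality in $y$ and then Doob's $L^2$ inequality in $t'$. For $0<\theta\le1$ this gives
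$$\mathbf P\Big(\sup_{y\le n_j,\,t'\le t}U(y,t')>z\Big)\le4e^{-\theta z}\mathbf Ee^{\theta U(n_j,t)}\le4\exp(-\theta z+C\theta^22^jt).$$
The last step uses $e^x-1-x\le x^2$ for $|x|\le1$, together with $\operatorname{Var}U(n_j,t)\le C2^jt$. This variance bound follows as in Lemma 2, because $s$ is a Lebesgue point. The same argument applies to $-U$. For $0<\varepsilon\le1$ we obtain
$$\mathbf P\Big(\sup_{y\le n_j,\,t'\le t}|U(y,t')|>\varepsilon2^jt\Big)\le8e^{-c\varepsilon^22^jt}.$$

Take $t=2^rh_{n_j}\le1/2$ with $r=0,1,\dots$. By (8), these probabilities are summable over $(j,r)$, so almost surely none of the events occurs for large $j$. For $n_{j-1}<n\le n_j$, choose $r$ with $h_n\le t<2h_n$. Then (9) gives $\limsup|X_n(s)|\le C\varepsilon$ almost surely, and $\varepsilon$ is arbitrary.

*Necessity.* Suppose that $X_n(s)\to0$ almost surely. Then $w_j\to\infty$ by Lemma 3. Let $B_j$ be the part of the integral $X_{n_j}(s)$ over $(n_{j-1},n_j]$. Its variance is at least $c/w_j$, and its integrand is at most $C/(w_jn_{j-1})$.

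Fix $\varepsilon>0$ and let $q=\lceil\varepsilon^2w_j\rceil$. Then $B_j$ is distributed as a sum of $q$ independent copies of the same compensated integral for the intensity $\lambda/q$. For large $j$, each copy has standard deviation $\sigma_j\ge c/(\varepsilon w_j)\ge c\varepsilon/q$, with $c$ independent of $\varepsilon$. The integrand is uniformly $o(\sigma_j)$, so the standardized copies converge in law to a standard normal variable.

Hence there is $p_0\in(0,1)$, independent of $\varepsilon$, such that for large $j$ each copy exceeds $\varepsilon/q$ with probability at least $p_0$. The same holds for its negative. Consequently $\mathbf P(\pm B_j>\varepsilon)\ge p_0^q$. Since $B_j$ is independent of $N$ on $[0,n_{j-1}]$,
$$\mathbf P\big(|X_{n_j}(s)|>\varepsilon\ \big|\ N|_{[0,n_{j-1}]}\big)\ge p_0^{\varepsilon^2w_j+1}.$$
Lévy's conditional Borel–Cantelli lemma forces the right side to be summable. As $\varepsilon$ is arbitrary, (8) follows. ∎

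## 4. Proof of Theorem 2

For large $y$ we have $I(y)\ge\frac y2\omega(e^{-y})^2$, so (7) implies (6). All bounds in this section are uniform on $\Theta$. We use two standard facts. A *Gaussian shift with mean $u$* is the observation of a Hilbert space element $u$ in standard white noise.

**(F1)** The total variation distance between Gaussian shifts with means $u,u'$ is at most $\|u-u'\|$. Between Poisson processes with intensities $\lambda,\lambda'$, it is at most $(\int(\sqrt\lambda-\sqrt{\lambda'})^2)^{1/2}$.

**(F2)** Suppose that the means $u_1,u_2$ of two Gaussian shift experiments are linear maps on a vector space of parameters, and that $\|u_2\|\le\|u_1\|$ on that space. Then the second experiment is a randomization of the first. Indeed, $u_2=\Gamma u_1$ for a linear contraction $\Gamma$. One applies $\Gamma$ and adds independent Gaussian noise with covariance $\mathrm{Id}-\Gamma\Gamma^*$.

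Let $\Pi_l$ denote averaging over the dyadic intervals of length $2^{-l}$. If $J$ is such an interval, then $\int_J(f-\Pi_lf)^2=2^{l-1}\iint_{J^2}(f(x)-f(x'))^2dx\,dx'$. Summing over one period gives
$$\|f-\Pi_lf\|_2^2\le2^l\int_0^{2^{-l}}\|f(\cdot+x)-f\|_2^2\,dx\le\omega(2^{-l})^2.\tag{10}$$

Put
$$T=\lceil L^3\rceil^2,\qquad n'=\lfloor\sqrt n\rfloor^2,\qquad D=[T,n'),\qquad l(t)=\lfloor\log_{16}t\rfloor.$$
The function $l(t)$ is constant on each block $[j^2,(j+1)^2)\subset D$, and $t^{1/4}/2<2^{l(t)}\le t^{1/4}$. Divide each block into $2^{l(j^2)}$ *cells*, according to which dyadic interval of length $2^{-l(j^2)}$ contains $t$ modulo $1$. The average of $f$ over the cell containing $t$ is $f^*(t)=(\Pi_{l(t)}f)(t)$.

Let $\mathcal B_n$ be the experiment of observing the counts of $N$ in the cells. Put $b=\sqrt a$, $g=f/b$ and $g^*=f^*/b$. Let $\mathcal H_n$ be the Gaussian shift in $L^2(D)$ with mean
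$$u(t)=2b\sqrt t+g^*(t)/\sqrt t.$$
Theorem 2 follows from the five lemmas below.

**Lemma 5** (Normal approximation). *$\Delta(\mathcal B_n,\mathcal H_n)\to0$.*

**Lemma 6** (From Poisson to Gaussian data). *Under (6), $\delta(\mathcal P_n,\mathcal G_n)\to0$.*

**Lemma 7** (From Gaussian to Poisson data). *Under (7), $\delta(\mathcal G_n,\mathcal P_n)\to0$.*

**Lemma 8** (Necessity of (6)). *If (6) fails, then $\limsup\delta(\mathcal P_n,\mathcal G_n)>0$.*

**Lemma 9** (Necessity of (7)). *If (7) fails, then $\limsup\delta(\mathcal G_n,\mathcal P_n)>0$.*

In Lemma 7 we generate missing observations from a preliminary estimate, a device that goes back to Le Cam (cf. [10], [13]). Lemmas 8 and 9 compare Bayes risks under random perturbations, the method of [3] and [14].

### Proof of Lemma 5

Block $j$ has at most $\sqrt j$ cells, and each such cell $A$ has mean count $\mu_A\ge a_0j^{5/2}$. Hence
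$$\sum_A\mu_A^{-1}\le C\sum_{j\ge\sqrt T}j^{-2}\to0.$$
The count $X$ can be recovered from the transformed variable in Lemma 1, and squared Hellinger distances are subadditive over products. So $\mathcal B_n$ is asymptotically equivalent to observing independent normal variables with means $2\sqrt{\mu_A}$ and variance $1$.

Let $\bar t$ be the average of $t$ over its cell, and put $\lambda^*(t)=at+f^*(t)\,t/\bar t$. On a cell $A$,
$$\lambda^*(t)=\mu_A\,t\Big/\int_Ax\,dx.\tag{11}$$
Thus $2\sqrt{\lambda^*}=\sum_A2\sqrt{\mu_A}\,e_A$, where the functions $e_A$ are orthonormal and free of the parameter. By sufficiency, the normal variables above are equivalent to the Gaussian shift with mean $2\sqrt{\lambda^*}$.

We have $|t/\bar t-1|\le Ct^{-1/2}$ and $0\le f^*(t)\le M2^{l(t)/2}\le Mt^{1/8}$. Moreover,
$$|2\sqrt{x+z}-2\sqrt x-z/\sqrt x|\le z^2/(4x^{3/2})\qquad(x>0,\ z\ge0).$$
These bounds give $|2\sqrt{\lambda^*(t)}-u(t)|\le Cf^*(t)/t$. The squared $L^2(D)$ norm of the right side is at most $C\sum_{k\ge T}k^{-2}\to0$. Now apply (F1). ∎

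### Proof of Lemma 6

Write $g=\sum_{l\ge0}g_l$, where $g_0=\int_0^1g$ and $g_l=\Pi_lg-\Pi_{l-1}g$. For $P>0$ and a bounded sequence $p_l\ge0$, let $\mathcal G(P,p)$ be the Gaussian shift in $\mathbb R\oplus L^2[0,1]$ with mean $(\sqrt P\,b,\sum_l\sqrt{p_l}\,g_l)$. Then $\mathcal G_n$ is $\mathcal G(2n^2,L)$.

Suppose that $P/(2n^2)\to1$. The normal laws with mean $b$ and variances $1/P$ and $1/(2n^2)$ are then at total variation distance $o(1)$. By (F1) and the inequality $(\sqrt{p_l}-\sqrt L)^2\le(p_l-L)^2/L$,
$$\Delta(\mathcal G(P,p),\mathcal G_n)\le o(1)+\sup_\Theta\Big(\frac1L\sum_l(p_l-L)^2\|g_l\|_2^2\Big)^{1/2}.\tag{12}$$

The mean $u$ is linear in $(b,g)\in\mathbb R\oplus L^2[0,1]$, and
$$\|u\|^2=2(n'^2-T^2)b^2+4(n'-T)bg_0+\int_D\frac{g^*(t)^2}t\,dt.\tag{13}$$
Put $\rho=L^{1/4}$. The middle term of (13) is at most $2n^2b^2/\rho+2\rho g_0^2$ in absolute value. The last term is at most $L\|g\|_2^2$. Since $\ln16<3$ and $\ln T=o(\rho)$, the last term is also at least
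$$\sum_l\|g_l\|_2^2\sum_{\max(T,16^l)\le k<n'}\frac1{k+1}\ \ge\ \sum_l(L-3l-\rho)_+\|g_l\|_2^2.$$
Set $P=2(n'^2-T^2-n^2/\rho)\sim2n^2$ and $p_l=(L-3l-3\rho)_+$. We have shown that, for all $(b,g)$,
$$Pb^2+\sum_lp_l\|g_l\|_2^2\le\|u\|^2\le2n^2(1+1/\rho)b^2+(L+2\rho)\|g\|_2^2.\tag{14}$$
By (F2), $\mathcal G(P,p)$ is a randomization of $\mathcal H_n$.

Now $0\le L-p_l\le3\min(l,L)+3\rho$. By (10), $\sum_{l\ge r}\|g_l\|_2^2\le\omega(2^{1-r})^2/a_0$ for $r\ge1$. Hence
$$\frac1L\sum_l(p_l-L)^2\|g_l\|_2^2\le\frac{C\rho^2}L+\frac CL\sum_{1\le r\le L+1}r\,\omega(2^{1-r})^2,$$
which tends to zero under (6). So $\delta(\mathcal H_n,\mathcal G_n)\to0$ by (12). Since $\delta(\mathcal P_n,\mathcal B_n)=0$, Lemma 5 completes the proof. ∎

### Proof of Lemma 7

Let $\mathcal G'_n=\mathcal G(n^2/\rho,\rho)$. By (12), $\mathcal G_n$ is asymptotically equivalent to $\mathcal G(2n^2+3n^2/\rho,\,L+3\rho)$. By (14) and (F2), the product $\mathcal H_n\otimes\mathcal G'_n$ is a randomization of the latter. In view of Lemma 5, it is enough to show that $\delta(\mathcal B_n\otimes\mathcal G'_n,\mathcal P_n)\to0$.

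We first form estimates from $\mathcal G'_n$. Projecting the unbiased estimate of $b$ onto $[\sqrt{a_0},\sqrt{a_1}]$ gives $\check b$ with $\mathbf E(\check b-b)^2\le\rho/n^2$. Let $\check g$ be the positive part of the unbiased estimate of $\Pi_qg$, where $L^{1/8}/2<2^q\le L^{1/8}$. By (10) and (6),
$$\mathbf E\|\check g-g\|_2^2\le\omega(2^{-q})^2/a_0+2^q/\rho=o(1/\ln L).$$
Thus $\check a=\check b^2$ and $\check f=\check b\check g$, extended periodically, satisfy
$$\mathbf E(\check a-a)^2\le C\rho/n^2,\qquad\mathbf E\|\check f-f\|_2^2=o(1/\ln L).\tag{15}$$

In each cell, place the observed number of points independently, with density proportional to $t$. By (11), this produces a Poisson process on $D$ with intensity $\lambda^*$. On $[0,n]\setminus D$, generate a Poisson process with intensity $\check\lambda(t)=\check at+\check f(t)$. Given the data of $\mathcal G'_n$, the union is a Poisson process. By (F1), it remains to prove that
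$$\int_D(\sqrt\lambda-\sqrt{\lambda^*})^2+\mathbf E\int_{[0,n]\setminus D}\big(\sqrt\lambda-\sqrt{\check\lambda}\big)^2\to0.\tag{16}$$

All three intensities are at least $a_0t$. By (10) and $|t/\bar t-1|\le Ct^{-1/2}$, the first term of (16) is at most
$$C\sum_{T\le k<n'}\Big(\frac{\omega(2k^{-1/4})^2}k+\frac1{k^2}\Big)\le C\int_{2n^{-1/4}}^{2(T-1)^{-1/4}}\frac{\omega(x)^2}x\,dx+\frac CT\le CI(L)+\frac CT.$$
This tends to zero by (7).

In the second term, the interval $[0,1]$ contributes at most $\mathbf E(|\check a-a|+\|\check f-f\|_2)\to0$, because $(\sqrt x-\sqrt z)^2\le|x-z|$. Since $n-n'\le2\sqrt n$, the set $[1,T)\cup[n',n]$ contributes at most
$$C(T^2+n^{3/2})\,\mathbf E(\check a-a)^2+C(1+\ln T)\,\mathbf E\|\check f-f\|_2^2.$$
This tends to zero by (15), as $\ln T=O(\ln L)$. ∎

### Proof of Lemma 8

We begin with a construction that is also used for Lemma 9. Let $\psi$ be a compactly supported $C^1$ orthonormal wavelet with $\int\psi=\int x\psi(x)dx=0$ (Daubechies [4]). Let its support lie in $[0,S]$, where $S$ is a power of $2$. For $2^l\ge S$ and $0\le i<2^l/S$, put $\psi_{li}(x)=\psi(2^lx-Si)$. The functions $2^{l/2}\psi_{li}$ are orthonormal in $L^2[0,1]$ and orthogonal to $1$ and $x$. For fixed $l$, their supports do not overlap.

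Take independent uniform signs $\xi_{li}$, and extend $\Psi_l=\sum_i\xi_{li}\psi_{li}$ periodically. Then
$$\|\Psi_l\|_2^2=1/S,\qquad\|\Psi_l\|_\infty\le C,\qquad\|\Psi_l(\cdot+h)-\Psi_l\|_\infty\le C\min(1,2^lh).\tag{17}$$
We use priors of the form $a=a_0$, $f=M/2+\sum_l\epsilon_l\Psi_l$, with finitely many levels $l$. In $\mathcal G_n$, the statistics
$$Y_{li}=\sqrt L\,2^{l/2}\int\psi_{li}\,dY=\gamma_l\xi_{li}+\zeta_{li},\qquad\gamma_l=\epsilon_l2^{-l/2}\sqrt{L/a_0},\tag{18}$$
are sufficient for the signs, and the $\zeta_{li}$ are independent standard normal variables.

An action will be an array $z=(z_{li})$ from a prescribed set. Its gain is $\chi(\sum z_{li}\xi_{li})$, where $\chi(x)=\max(-1,\min(1,x))$. The best expected gain in an experiment $\mathcal E'$ exceeds that in $\mathcal E$ by at most $2\delta(\mathcal E,\mathcal E')$.

Suppose now that (6) fails. Then $\omega(2^{-l})\ge c/\sqrt l$ for infinitely many $l$. For such $l$, let $n$ be the first value with $n\ge2^{l/5}$. Use the single level $l$, with $\epsilon_l=c_0/\sqrt l$. Concavity and monotonicity give $\omega(2^{-l})\min(1,2^lh)\le\omega(h)$. So $f\in\mathcal F_\infty$ by (17), if the constant $c_0>0$ is small. Put $m=2^l/S\asymp n^5$, and allow the actions $z\in\{\pm m^{-1/2}\}^m$.

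In $\mathcal G_n$, choose $z_{li}=m^{-1/2}\operatorname{sgn}Y_{li}$. Since $\sqrt m\,\gamma_l$ has a positive limit, $\sum_iz_{li}\xi_{li}$ converges in law to a normal variable with positive mean and variance $1$. The expected gain therefore has a positive limit.

In $\mathcal P_n$, the likelihood does not involve $\xi_{li}$ unless the interval $(Si2^{-l},S(i+1)2^{-l})$ contains, modulo $1$, an observed point or the endpoint $n$. Given the data, all but at most $N([0,n])+1$ signs are thus independent and uniform. The function $\chi$ is odd and $1$-Lipschitz, so every rule has expected gain at most
$$(\mathbf EN([0,n])+1)/\sqrt m=O(n^{-1/2}).$$
Comparing the two gains proves the lemma. ∎

### Proof of Lemma 9

*Choice of levels.* Put $\omega_l=\omega(4^{-l})$ and $\Sigma(y)=\sum_{8\ln y\le l\le y}\omega_l^2$. For large $y$,
$$I(y)\le\ln4\sum_{\frac12\ln y\le l\le y}\omega_l^2\le\ln4\,\big(\Sigma(y^{1/16})+\Sigma(y)\big).$$
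Since (7) fails, $\Sigma(y)\ge c$ along a sequence $y\to\infty$. For such $y$, let $n$ be the first value with $\ln n\ge y$, so that $L=y+o(1)$.

Group the integers $l\in[8\ln y,y]$ by the value of $\lfloor\log_2\omega_l\rfloor$, and let $\Lambda$ contain the largest member of each group. A group with largest member $l$ has at most $l$ members. Distinct members of $\Lambda$ have their values $\omega_l$ in distinct dyadic ranges. Hence
$$\sum_{l\in\Lambda}l\,\omega_l^2\ge\tfrac14\Sigma(y),\qquad\sum_{l\in\Lambda,\ l\ge r}\omega_l\le4\omega_r\quad(r\ge0).\tag{19}$$

Take $\epsilon_l=c_0\omega_l$ for $l\in\Lambda$. By (19) and the concavity bound $\omega_l\le\omega(h)(1+4^{-l}/h)$,
$$\sum_{l\in\Lambda}\omega_l\min(1,2^lh)\le4\omega(h)+\omega(h)\sum_{l\ge1:\ 2^lh<1}(2^lh+2^{-l})\le7\omega(h).$$
Also $\sum_{l\in\Lambda}\omega_l\le4\omega(1)$. So $f\in\mathcal F_\infty$ by (17), for a small $c_0>0$ independent of $y$. We allow the real arrays $z$ that have at most $2^{l/4}$ nonzero entries at each level $l\in\Lambda$.

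*The gain in $\mathcal G_n$.* By (18), the signs are independent given the data, with means $\tanh(\gamma_lY_{li})$. Their posterior law on the support of an allowed $z$ is therefore within total variation distance $\frac12\sum_l2^{l/4}\gamma_l\max_i|Y_{li}|$ of the uniform law. Under the uniform law, the expected gain is zero.

We have $\gamma_l\le C\sqrt y\,2^{-l/2}\le1$ and $\mathbf E\max_i|Y_{li}|\le C\sqrt y$. So every rule has expected gain at most
$$Cy\sum_{l\ge8\ln y}2^{-l/4}\le Cy^{1-2\ln2}\to0.$$

*The gain in $\mathcal P_n$.* Here we use only early periods, in which there are few points. Put
$$z^0_{li}=\epsilon_l\sum_{1\le k\le2^{l/10}}\frac1k\int_k^{k+1}\psi_{li}(x-k)\,N(dx).$$
This is observable, because $2^{y/10}+1\le n$. The number of nonzero entries at level $l$ is at most $N([0,2^{l/10}+1])$, whose mean is at most $C2^{l/5}$. By Markov's inequality, $z^0$ is allowed except with probability at most $C\sum_{l\ge8\ln y}2^{-l/20}=o(1)$.

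Let $F_k=\sum_{l\in\Lambda:\,2^{l/10}\ge k}\epsilon_l\Psi_l$, and put
$$H=\sum_{l,i}z^0_{li}\xi_{li}=\sum_{k\ge1}\frac1k\int_k^{k+1}F_k\,dN.$$
Orthogonality and the two vanishing moments give $\int_k^{k+1}F_k\lambda=\|F_k\|_2^2$. Hence
$$\mathbf E(H\mid\xi)=V:=\sum_k\frac{\|F_k\|_2^2}k=\frac1S\sum_{l\in\Lambda}\epsilon_l^2\sum_{k\le2^{l/10}}\frac1k.$$
The number $V$ does not depend on $\xi$, and $V\ge c$ by (19). Since $\lambda\le Ck$ on $[k,k+1]$, we have $\operatorname{Var}(H\mid\xi)\le CV$. Thus $\mathbf E(H/V)^2\le B$ for a constant $B$.

Choose $z=z^0/(2BV)$ when this is allowed, and $z=0$ otherwise. Since $\chi(x)\ge x-x^2$, the expected gain is at least
$$\frac1{2B}-\frac1{4B}-o(1)=\frac1{4B}-o(1).$$
It follows that $\limsup\delta(\mathcal G_n,\mathcal P_n)\ge1/(8B)$. This proves Lemma 9, and with it Theorem 2. ∎

## 5. Proof of Theorem 3

Put $J_p=\int(1-|u|^\beta)_+^p\,du$. Then
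$$J_1=\frac{2\beta}{\beta+1},\qquad J_2=\frac{4\beta^2}{(\beta+1)(2\beta+1)},\qquad\kappa=\frac{J_2}{J_1^2}.$$
With $h=h_n$ and $v=hL$, the choice of bandwidth gives
$$J_2\,r_n^2\,v\sim2a_1\ln(1/h).\tag{20}$$
The theorem is the combination of the next two lemmas.

**Lemma 10** (Upper bound). *The maximal risk of $\hat\lambda_{c,n,K}$ is at most $(1+o(1))r_n$.*

**Lemma 11** (Lower bound). *The minimax risk is at least $(1-o(1))r_n$.*

### Proof of Lemma 10

Apply Lemma 2. Here $\int uK(u)du=0$ and $\mathbf E\sup_s|R_n(s)|=O(1/L)=o(r_n)$. Moreover,
$$\Big|\int K(u)f(s+hu)du-f(s)\Big|\le r_n\int|u|^\beta K(u)du=\Big(1-\frac{J_2}{J_1}\Big)r_n.$$
It remains to show that $\mathbf E\sup_s|X_n(s)|\le(J_2/J_1+o(1))r_n$, uniformly on $\Theta$.

Consider $m$ compensated Poisson integrals $V_i$, with variances at most $\sigma^2$ and integrands bounded in absolute value by $B$. Their log-moment generating functions are at most $\sigma^2\theta^2/(2(1-B|\theta|/3))$ for $|\theta|<3/B$. By [1, Corollary 2.6],
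$$\mathbf E\max_i|V_i|\le\sqrt{2\sigma^2\ln(2m)}+\tfrac B3\ln(2m).\tag{21}$$

Let $G_p=2^{-p}h\mathbb Z\cap[0,1]$, which has at most $2^{p+1}/h$ points. Note that $\varphi_{n,s}\le C/v$ and $\ln(1/h)/v=O(r_n^2)$. For fixed $p_0$, Lemma 2, (20) and (21) give
$$\mathbf E\max_{s\in G_{p_0}}|X_n(s)|\le(1+o(1))\sqrt{2a_1\kappa\ln(1/h)/v}+O(r_n^2)=\Big(\frac{J_2}{J_1}+o(1)\Big)r_n.$$

The kernel is Hölder of order $\beta$. So if $|s-s'|\le2^{-p}h$, the increment $X_n(s)-X_n(s')$ has variance at most $C4^{-p\beta}/v$ and integrand bounded by $C2^{-p\beta}/v$. Link each point of $G_p$ to the largest point of $G_{p-1}$ not exceeding it. By (21), the expected largest increment over these links is at most $Cp\,2^{-p\beta}r_n$.

Since $X_n$ is continuous, summing over $p>p_0$ yields
$$\mathbf E\sup_s|X_n(s)|\le\Big(\frac{J_2}{J_1}+o(1)+C\sum_{p>p_0}p\,2^{-p\beta}\Big)r_n.$$
Let $n\to\infty$ and then $p_0\to\infty$. ∎

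### Proof of Lemma 11

Fix $0<\gamma<1$ and $a=a_1$. Choose $m\asymp1/h$ points $x_i$ on the circle $\mathbb R/\mathbb Z$, at mutual distances at least $(2+2^{1/\beta})h$. For independent uniform signs $\xi_i$, let
$$f(x)=\frac M2+\gamma Q\sum_i\xi_i\big(h^\beta-|x-x_i|^\beta\big)_+,$$
where $|\cdot|$ is the distance on the circle. Each bump satisfies the Hölder condition, and the supports are at least $2^{1/\beta}h$ apart. Hence $(a_1,f)\in\Theta$ for large $n$.

In $\mathcal G_n$, the sufficient statistics for the signs are independent normal variables with means $\gamma\mu\xi_i$ and variance $1$. Here $\mu^2=J_2r_n^2v/a_1\sim2\ln m$ by (20). With $\Phi$ the standard normal distribution function, the largest probability of recovering all the signs is
$$\Phi(\gamma\mu)^m\le\exp\big(-m^{1-\gamma^2+o(1)}\big)\to0.$$
By Theorem 2(ii), the corresponding probability in $\mathcal P_n$ also tends to zero.

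Since $f(x_i)=M/2+\gamma r_n\xi_i$, an estimate with uniform error below $\gamma r_n$ recovers all the signs. The minimax risk is therefore at least $\gamma r_n(1-o(1))$. Letting $\gamma\uparrow1$ completes the proof. ∎
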